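# Truthfulness under Central Exchanges in Three Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider facility location without payments, where each agent has a public location and privately either likes or dislikes the facility, with utility linear in her distance to it. Zhang (2016) showed that a planner who can also relocate the agents can maximize social welfare truthfully. No agent gains by misreporting and then trading locations, as long as the others trade according to their declared preferences. We give a shorter proof, which adds three inequalities. Two of them express optimality. The third is the triangle inequality, applied to the fact that an exchange preserves the sum of all distances to the facility. The proof uses no description of optimal allocations or of the trading algorithm, and it treats both preferences and all tie-breaking rules at once.

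## 1 Introduction

When allocations can be traded, an agent may misreport to obtain something she does not want, in the hope of exchanging it for something she does. Zhang [2016] studied this problem under the name *mechanism design with exchangeable allocations*. The main result of that paper is a truthful mechanism with optimal social welfare for a facility location game. To prove such a result, one has to control everything a liar can reach by trading, including long cycles and repeated trades. We show that one inequality does this.

**Facility location games.** Suppose three agents live at the points $0,1,3$ of the street $[0,3]$. The second likes the facility ($L$), and the other two dislike it ($H$). Welfare is maximized by building at $3$ and moving the second agent there. The third agent then moves to $1$, at distance $2$ from the facility.

If the third agent claims to like the facility, the best site becomes $0$. A planner who only chooses the site rewards this lie, because she stays at home at distance $3$. A planner who also assigns the homes gives the distant one to the first agent, who will not trade it away. The theorem says that the second planner is safe on every instance.

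**Top trading cycle.** Zhang models trading by the top trading cycle (TTC) algorithm [Shapley and Scarf, 1974]. In each round, every remaining agent points to the holder of her favorite remaining location. The agents on a cycle take the locations they point to and leave. An agent's own location is available until she leaves, so nobody becomes worse off. Our main proof needs no other property of TTC.

### 1.1 Our approach and results

We reprove the main result of Zhang [2016, Lemma 3]: in the central exchanges model, maximizing social welfare is truthful under arbitrary tie-breaking (Theorem 1). As in the original proof, the other agents may declare anything, and their trades are judged by what they declared. Without that convention the statement is false, as we show at the end of Section 3.

The original proof sets up four instances and argues by contradiction for a liar of type $H$, leaving type $L$ to symmetry. It takes the exchange to be one particular swap, between the liar and the farthest agent who declared $L$. The reduction of a general exchange to this swap is left implicit. It depends on how optimal allocations order the two types, and on which trades that order allows.

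Our proof removes this reduction and the structure behind it. An exchange only permutes distances, so the changes in distance sum to zero. If no other agent loses, it follows that *the liar gains no more from the exchange than the others gain together*. Adding this to two optimality conditions proves the theorem. We never determine where the liar is placed or with whom she can trade.

For completeness, Section 4 proves Zhang's two results on individual exchanges. The counterexample there has three agents instead of five. The proof of the 2-approximation is the known one.

### 1.2 Related Work

Procaccia and Tennenholtz [2009] initiated approximate mechanism design without money, with facility location as their main example; see Chan et al. [2021] for a survey. Cheng et al. [2011] considered agents who dislike the facility. Feigenbaum and Sethuraman [2014] and Zou and Li [2015] allowed both preferences in one instance. For public locations, with neither relocation nor trading, Zou and Li gave an optimal truthful mechanism. Misreports followed by swaps also appear in the reallocation-proofness axiom of Pápai [2000].

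The model, the mechanism and the theorem considered here are due to Zhang [2016], and we know of no other earlier proof. Our two optimality comparisons also occur in that proof. Adding such comparisons is the standard argument behind weak monotonicity [Bikhchandani et al., 2006]. Our contribution is inequality (3) below, which extends this argument directly to arbitrary voluntary exchanges.

## 2 Mechanism Design with Exchangeable Allocations

There are two phases. First the agents declare types, and a mechanism $\mathcal M$ selects an outcome. Then an *exchange* permutes the agents' allocations. An exchange is *acceptable* to an agent if it does not lower her utility. A run of TTC, or any finite sequence of voluntary trades, is acceptable to everyone.

Fix a type profile $\mathbf t$, and write $u_j(o)$ for the utility of agent $j$, with type $t_j$, in outcome $o$. Let $\mathbf t'$ differ from $\mathbf t$ exactly in the entry of agent $i$. We call $\mathcal M$ *truthful* if, for all such $\mathbf t$, $i$ and $\mathbf t'$,

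$$u_i(c)\le u_i(\mathcal M(\mathbf t))$$

whenever $c$ arises from $\mathcal M(\mathbf t')$ by an exchange acceptable to every $j\ne i$.

The empty exchange is allowed, so this includes ordinary dominant-strategy truthfulness, which is the definition in Section 3 of Zhang [2016]. (The formula printed there evaluates the liar's outcome with her declared type. We use her true type, as the accompanying text and proof do.) It also includes truthfulness when TTC is run with the types $\mathbf t$ after either report, since TTC cannot bring an honest agent below $u_i(\mathcal M(\mathbf t))$.

## 3 Central Exchanges

### 3.1 Model

There are $n$ agents, with public locations $\mathbf x\in[0,d]^n$ and private types $\mathbf t\in\{L,H\}^n$. An *outcome* $o=(y,\mathbf z)$ consists of a facility location $y\in[0,d]$ and a permutation $\mathbf z$ of $\mathbf x$. Agent $j$ is placed at $z_j$ and has utility

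$$u_j(o)=\begin{cases} d-|z_j-y| & \text{if } t_j=L,\\ |z_j-y| & \text{if } t_j=H.\end{cases}$$

An exchange permutes $\mathbf z$ and leaves $y$ fixed. The social welfare is $\mathrm{SW}(y,\mathbf z,\mathbf t)=\sum_j u_j(o)$. An outcome is *optimal for* $\mathbf t$ if it maximizes this sum over all $y$ and $\mathbf z$.

### 3.2 Optimal Mechanism

**Mechanism $\mathcal{OPT}$.** *Return any outcome that is optimal for the declared types.*

Zhang's version has a further step. Among agents of the same declared type, it gives better locations to those whose original locations were better. This leaves the declared welfare unchanged, so it is one of the tie-breaking rules allowed above.

**Computing an optimal outcome.** This paragraph is not needed for truthfulness. If $k$ agents have type $L$, then

$$\mathrm{SW}(y,\mathbf z,\mathbf t)=kd+\sum_j|x_j-y|-2\sum_{j:\,t_j=L}|z_j-y|.$$

Thus $F(y)=\max_{\mathbf z}\mathrm{SW}(y,\mathbf z,\mathbf t)$ is attained by giving these agents the $k$ locations nearest to $y$. Between consecutive points of $\{0,d,x_1,\dots,x_n\}$, the function $F$ is a maximum of affine functions and hence convex. So it is maximized at one of those points. Once $\mathbf x$ is sorted, trying them all takes $O(n^2)$ operations.

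**Theorem 1** (Zhang). *Under any tie-breaking rule, Mechanism $\mathcal{OPT}$ achieves the optimal social welfare and is truthful. That is, no agent gains from a misreport followed by an exchange that is acceptable to all other agents under their declared types.*

*Proof.* Welfare is optimal by definition, and an exchange acceptable to everyone keeps it so.

Fix $\mathbf t$ and $i$, and put $W=\sum_{j\ne i}u_j$. Let $a$ be the mechanism's outcome when $i$ tells the truth, and $b$ its outcome when she lies. Let $c$ arise from $b$ by an exchange acceptable to all $j\ne i$.

Switching the type of $i$ replaces $u_i$ by $d-u_i$. Hence $a$ maximizes $W+u_i$ and $b$ maximizes $W-u_i$, which gives

$$u_i(c)-u_i(a)\le W(a)-W(c),\tag{1}$$

$$u_i(b)-u_i(a)\le W(b)-W(a).\tag{2}$$

Let $\delta_j$ be the change in agent $j$'s distance to the facility from $b$ to $c$. The exchange permutes the distances, so $\sum_j\delta_j=0$. Each $u_j$ changes by $\pm\delta_j$. For $j\ne i$ this change is nonnegative, so it equals $|\delta_j|$. Therefore

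$$u_i(c)-u_i(b)\le|\delta_i|\le\sum_{j\ne i}|\delta_j|=W(c)-W(b).\tag{3}$$

Adding (1), (2) and (3) gives $2\,(u_i(c)-u_i(a))\le 0$. ∎

**What the proof uses.** The line plays no role, so the proof holds in any metric space in which optimal outcomes exist. It also applies to a group $G$ of agents who have the same true type and all lie. Replace $u_i$ and $\delta_i$ by their sums over $G$, and "$j\ne i$" by "$j\notin G$". The same three inequalities show that the group cannot raise its total utility by lying and then making an exchange acceptable to everyone outside it.

**An example.** Take $d=3$ and $\mathbf x=(0,1,3)$, as in the introduction. The values of $F$ are as follows.

| | $y=0$ | $y=1$ | $y=3$ |
|---|---|---|---|
| one agent declares $L$ | 7 | 6 | **8** |
| two agents declare $L$ | **8** | 7 | 7 |

By convexity on $[0,1]$ and $[1,3]$, the unique optimal site is $3$ in the first row and $0$ in the second.

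This instance shows why the other agents' trades must be judged by their declared types. Let the true types be $(L,H,H)$, and suppose that agents 1 and 3 both lie. Run Zhang's version of $\mathcal{OPT}$, followed by TTC with the true types.

- If agent 2 declares $H$, then $y=3$ and $\mathbf z=(0,1,3)$. Agents 1 and 3 swap, and agent 2 has utility $2$.
- If agent 2 declares $L$, then $y=0$ and $\mathbf z=(3,0,1)$. Agents 1 and 2 swap, and agent 2 has utility $3$.

So the convention is required by the mechanism itself, whichever proof is used.

## 4 Individual Exchanges

### 4.1 Model

The mechanism now selects only $y$. The agents start at $\mathbf x$ and run TTC with their true types. A mechanism is truthful if no agent can raise her final utility by misreporting. It is *universally truthful* if it is a distribution over truthful mechanisms. The benchmark is still the maximum welfare over all $y$ and $\mathbf z$.

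### 4.2 Optimal location

**Theorem 2** (Zhang). *In individual exchanges, building at a maximizer of $F$ is not truthful.*

*Proof.* Use the example above with true types $(H,L,H)$. Honest reports give $y=3$. Agent 1 holds her favorite location and keeps it. Agents 2 and 3 swap, so agent 3 has utility $2$. If agent 3 declares $L$, then $y=0$. She now holds her favorite location and keeps it, with utility $3$. ∎

### 4.3 A 2-approximation mechanism

Without exchanges, the following mechanism and bound go back to Cheng et al. [2011] for type $H$, and to Feigenbaum and Sethuraman [2014] for both types.

**Theorem 3** (Zhang). *In individual exchanges, building at $0$ or $d$ with equal probability is universally truthful and achieves at least half the optimal welfare in expectation.*

*Proof.* The reports are ignored, which gives universal truthfulness. Before trading, each agent's utilities for the two sites sum to $d$, and trading does not lower either. Her expected utility is therefore at least $d/2$, while no outcome gives her more than $d$. ∎

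## 5 Conclusion

The truthfulness of welfare maximization in central exchanges rests on two facts: the utilities of the two types sum to a constant, and exchanges conserve total distance. No analysis of the trading procedure is needed, provided that it harms none of the other agents according to their declared types.
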